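\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle_n}

\title{A short proof of the replica symmetric equations\\ for Cox regression with censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Massa, Mozeika and Coolen used the replica method to describe the maximum partial likelihood estimator of Cox's model, for right censored data with a number of covariates proportional to the sample size $n$. We give an elementary proof of their replica symmetric (RS) equations, for Gaussian covariates with any nonsingular covariance and any non-informative censoring law. The estimator solves an empirical version of these equations exactly, once the Gaussian noise in them is replaced by an explicit function of the data. A change of variables shows that the law of this function is at most $O(\sqrt n)$ times the standard Gaussian measure, so that Chebyshev's inequality suffices to take the limit. We obtain the limits of the overlaps, the risk factor distribution, the Breslow estimator and the optimal likelihood, everywhere below the threshold at which the estimator ceases to exist. The same argument locates this threshold and shows that below it the RS equations have exactly one solution.
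\end{abstract}

\section{Introduction}

When the number $p$ of covariates in a regression model is a finite fraction $\zeta$ of the sample size $n$, Maximum Likelihood (ML) estimators overfit: they acquire a bias, and their fluctuations exceed those predicted by classical theory. For many models both effects are described by a few coupled equations. These have been obtained with the replica method \cite{coolen}, leave-one-out arguments \cite{elkaroui}, approximate message passing \cite{sur}, and the Convex Gaussian Min-max Theorem (CGMT) \cite{cgmt}.

Cox's model \cite{cox} for time-to-event data is harder to treat than most. Its partial likelihood couples the subjects through the risk sets, and one of its order parameters is a function, the inferred cumulative hazard. A replica analysis without censoring was given in \cite{coolen}. Massa, Mozeika and Coolen \cite{mmc} included censoring, and arrived at the replica symmetric (RS) equations studied here. Their calculation relies on continuation in the number of replicas, exchanges of limits and the RS ansatz. The closest mathematical results use the CGMT. Zhang, Zhou and Ye \cite{zzy} characterize the error of the association parameters, taking as a hypothesis that the risk set sums of their auxiliary problem converge (their assumption A4). Massa \cite{massa} proves RS equations for a ridge penalized model with finitely many hazard parameters, and leaves the semi-parametric case open.

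A proof via the CGMT replaces the likelihood by an auxiliary min-max problem, finds the limit of that problem, shows that its optimum is well separated, and transfers the conclusion back to the estimator. The proof below works with the estimator throughout. Its steps are: (i) the score equations are rewritten as exact RS equations for a population of $n$ points; (ii) a lemma valid for any smooth convex loss with non-vanishing gradient shows that this population obeys the law of large numbers; (iii) one convexity inequality for the Breslow estimator provides compactness; and (iv) monotonicity of the score shows that the limit is unique. We use no Gaussian comparison theorem, random matrix theory or state evolution, and no result of \cite{mmc}.

Several ingredients have a history. The vector in step (i) is a version of the leave-one-out predictor of \cite{elkaroui}. Data-dependent versions appear in \cite{bellec} and, for the Cox model, in \cite{observable}. Step (ii) starts from the Kac--Rice method, which was applied to empirical risks in \cite{maillard,asgari}. In particular, Asgari, Montanari and Saeed \cite{asgari} derive from it the exact asymptotics of convex problems with additive losses, by evaluating a random determinant and minimizing a rate function. We avoid both tasks by bounding the expected determinant by the Jacobian of an injective map. That map is the parallel displacement behind Steiner's formula, and our lemma is a relative of the Steiner and kinematic formulae for convex cones \cite{amelunxen,mccoy,schneider}. The treatment of boundedness and uniqueness is indebted to the convex Hilbert space picture of Koriyama and Bellec \cite{koriyama}.

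Section \ref{sec:def} fixes the model and Section \ref{sec:result} states the theorem. Section \ref{sec:finite} derives the exact finite size equations and states the lemma. Section \ref{sec:debias} gives the consequences for de-biasing, and Section \ref{sec:conclusion} concludes. The lemma is proved in Appendix \ref{app:lemma} and the theorem in Appendix \ref{app:theorem}.

\section{Definitions}
\label{sec:def}

The data are $n$ independent copies $(t_i,\Delta_i,\bx_i)$ of the following triple. The covariate vector $\bx\in\R^p$ has law $N(0,\bA)$, with $\bA$ positive definite. The true association vector is $\bbeta_0=S\be$, where $\be\cdot\bA\be=1$ and $S\ge0$, so that $y=\be\cdot\bx$ is standard Gaussian. Given $\bx$, the event time $T$ has hazard rate $\lambda_0(\cdot)\rme^{Sy}$. The censoring time $C\in[0,\infty]$ is independent of $(T,\bx)$ and may have atoms. We observe
\[
t=\min\{T,C\},\qquad \Delta=\one\{T<C\},
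\]
and we assume that $t$ is finite and $\Prob(\Delta=1)>0$. The amplitude $S$, the base hazard rate $\lambda_0$ and the law of $C$ stay fixed as $n\to\infty$ with $p/n\to\zeta>0$. On $\{\Delta=1\}$ the pair $(t,y)$ has a Lebesgue density, so the observed event times are almost surely distinct. We write $I=\{s\ge0:\Prob(t\ge s)>0\}$ for the follow-up period; $t\in I$ almost surely.

Brackets $\av{\cdot}$ denote averages over the subjects $i=1,\dots,n$. For a vector $h\in\R^n$ of risk factors, the risk set sum, the Breslow estimator and minus the log partial likelihood are
\begin{gather}
\cS_n(s)=\av{\one\{t\ge s\}\rme^{h}},\qquad
\Lambda_n(s)=\Big\langle\frac{\Delta\one\{t\le s\}}{\cS_n(t)}\Big\rangle_n,
\label{eq:breslow}\\
\cH(h)=\sum_{i=1}^n\Delta_i\big[\log\cS_n(t_i)-h_i\big].\nonumber
\end{gather}
The function $\cH$ is smooth and convex, and its gradient has components
\begin{equation}
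g_i=\Lambda_n(t_i)\rme^{h_i}-\Delta_i.
\label{eq:score}
\end{equation}
The ML estimator $\hat\bbeta$ minimizes $\cH$ over the vectors $h_i=\bbeta\cdot\bx_i$. We say that it exists if the infimum is attained. Its signal and noise amplitudes are
\[
\hat w=\be\cdot\bA\hat\bbeta,\qquad \hat v=(\hat\bbeta\cdot\bA\hat\bbeta-\hat w^2)^{1/2}.
\]

\section{Typical behaviour of the partial likelihood estimator}
\label{sec:result}

Let $z$ be standard Gaussian and independent of $(t,\Delta,y)$. Given numbers $u,v,w$ and a function $\Lambda:I\to[0,\infty)$, define random variables $\xi$ and $g$ by
\begin{equation}
\xi+u^2g=wy+vz,\qquad g=\Lambda(t)\rme^{\xi}-\Delta.
\label{eq:xi}
\end{equation}
In terms of Lambert's function, $\xi=wy+vz+u^2\Delta-W(u^2\Lambda(t)\rme^{wy+vz+u^2\Delta})$. The RS equations of \cite{mmc} are
\begin{gather}
u^2\E[zg]=\zeta v,\qquad \E[yg]=0,\qquad u^4\E[g^2]=\zeta v^2,
\label{eq:RS1}\\
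\Lambda(s)=\E\Big[\frac{\Delta\one\{t\le s\}}{\cS(t)}\Big],\qquad
\cS(s)=\E[\one\{t\ge s\}\rme^{\xi}],\qquad s\in I.
\label{eq:RS2}
\end{gather}
They are meant to apply below the value of $\zeta$ at which the estimator ceases to exist. To express this value, put $\rho_1(x)=|x|$, $\rho_0(x)=\max\{x,0\}$ and
\begin{equation}
\zeta_c=\inf_{w,\,a}\ \E\big[\rho_\Delta(z+wy-a(t))^2\big],
\label{eq:zetac}
\end{equation}
where $w\in\R$ and $a$ runs over the bounded non-increasing functions. This is a population form of the finite-$n$ criterion of \cite{zzy}, analogous to the thresholds in \cite{candes,koriyama}. Independence of $z$ gives $\zeta_c\ge\E[\Delta]$, and the choice $w=a=0$ gives $\zeta_c\le\frac12(1+\E[\Delta])$.

\begin{theorem}
Let $0<\zeta<\zeta_c$.
\begin{enumerate}
\item[(a)] Equations \eqref{eq:xi}--\eqref{eq:RS2} have exactly one solution $(u_\star,v_\star,w_\star,\Lambda_\star)$ with $u_\star,v_\star>0$. We denote the corresponding $\xi$ and $\cS$ by $\xi_\star$ and $\cS_\star$.
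\item[(b)] There are events $\cG_n$ of probability $1-O(n^{-1/3})$ on which $\hat\bbeta$ exists and is unique, and on which the following limits hold uniformly. With $h_i=\hat\bbeta\cdot\bx_i$,
\[
\hat w\to w_\star,\qquad \hat v\to v_\star,\qquad
\sup_{s\le\tau}|\Lambda_n(s)-\Lambda_\star(s)|\to0\quad\text{for each }\tau\in I.
\]
The empirical distribution of $(t_i,\Delta_i,\bbeta_0\cdot\bx_i,\hat\bbeta\cdot\bx_i)$ converges weakly to the law of $(t,\Delta,Sy,\xi_\star)$, and each joint moment of the last two coordinates converges.
\item[(c)] The optimal value converges in mean:
\[
n^{-1}\inf_{\bbeta}\cH\ \to\ \E\big[\Delta(\log\cS_\star(t)-\xi_\star)\big].
\]
\end{enumerate}
If instead $\zeta>\zeta_c$, the probability that $\hat\bbeta$ exists tends to zero.
\end{theorem}

For $S>0$ the bias factor of \cite{mmc} is $\kappa_\star=w_\star/S$. The limits in (b) are written there as averages over data sets. Since the estimator fails to exist on some data sets, such averages need a convention. Part (b) gives convergence in probability, and convergence of the averages over $\cG_n$.

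Part (c) corrects the value $\E[\Lambda_\star(t)\rme^{\xi_\star}-\Delta\xi_\star]$ displayed in the arXiv version of \cite{mmc}, which omits the term $\E[\Delta(\log\cS_\star(t)-1)]$. For instance, without censoring the displayed value equals $1$, whereas $\inf\cH\le\cH(0)\le0$. The RS equations are unaffected.

The replica calculation takes the linear predictors $\bbeta\cdot\bx$ to be jointly Gaussian for arbitrary vectors $\bbeta$, which is our hypothesis on $\bx$. In \cite{mmc} it is also suggested that an approximation by the central limit theorem would suffice. That extension to non-Gaussian covariates is treated as a conjecture in \cite{massa,observable}, and we do not prove it.

\section{Exact RS equations at finite sample size}
\label{sec:finite}

Put $m=p-1$ and $\zeta_n=m/n$. Complete $\be$ to a basis $\be,\be_1,\dots,\be_m$ that is orthonormal with respect to $\bA$, and write $\bbeta=w\be+\sum_kb_k\be_k$. The vector of risk factors becomes
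\[
h=wy+Gb,\qquad y_i=\be\cdot\bx_i,\quad G_{ik}=\be_k\cdot\bx_i.
\]
The $n\times m$ matrix $G$ has independent standard Gaussian entries and is independent of $(t_i,\Delta_i,y_i)_{i\le n}$. At the estimator, $\hat v=|\hat b|$, and the score equations read $y\cdot g=0$ and $G^{\sf T}g=0$. We now define
\begin{equation}
z=\frac{G\hat b}{|\hat b|}+\sqrt m\,\frac{g}{|g|}\in\R^n,\qquad
\hat u^2=\frac{\hat v\sqrt m}{|g|},
\label{eq:z}
\end{equation}
where the denominators will be seen to be nonzero. Then $z\cdot g=\sqrt m|g|$, and hence
\begin{equation}
\begin{gathered}
h_i+\hat u^2g_i=\hat wy_i+\hat vz_i,\\
\hat u^2\av{zg}=\zeta_n\hat v,\qquad \av{yg}=0,\qquad \hat u^4\av{g^2}=\zeta_n\hat v^2.
\end{gathered}
\label{eq:finite}
\end{equation}
Together with \eqref{eq:breslow} and \eqref{eq:score}, these are precisely the RS equations, with $\zeta_n$ for $\zeta$ and with expectations replaced by averages over the population $(t_i,\Delta_i,y_i,z_i)_{i\le n}$. What has to be shown is that the $z_i$ behave like fresh Gaussian variables.

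\begin{lemma}
Let $L:\R^n\to\R$ be smooth and convex, with a gradient that vanishes nowhere. Fix $y\in\R^n$, and let $G$ be an $n\times m$ standard Gaussian matrix, $m\ge2$. Let $\cE$ be the event that $(w,b)\mapsto L(wy+Gb)$ has a minimizer $(\hat w,\hat b)$ with positive definite Hessian. Then $\hat b\ne0$ almost surely on $\cE$, and the vector $z$ in \eqref{eq:z}, with $g=\nabla L(\hat wy+G\hat b)$, satisfies
\[
\Prob(\cE,\ z\in B)\le c\sqrt m\;\gamma_n(B)
\]
for all Borel sets $B\subseteq\R^n$. Here $\gamma_n$ is the standard Gaussian measure and $c$ is an absolute constant.
\end{lemma}

We apply the lemma to $L=\cH$, conditionally on $(t_i,\Delta_i,y_i)_{i\le n}$. From now on we discard the data sets with fewer than two observed events, which have exponentially small probability. Let $i_0$ be the subject with the earliest event and $\mathcal R=\{j:t_j\ge t_{i_0}\}$ its risk set. The gradient never vanishes, because
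\begin{equation}
g_{i_0}=\frac{\rme^{h_{i_0}}}{\sum_{j\in\mathcal R}\rme^{h_j}}-1<0.
\label{eq:first}
\end{equation}
Moreover, almost surely any minimizer has positive definite Hessian, and so is unique. Indeed, at a minimizer $g$ is nonzero and supported on $\mathcal R$, with $\sum_jg_j=0$ and $\sum_jg_j\bx_j=0$. The points $(\bx_j)_{j\in\mathcal R}$ are thus affinely dependent. Being in general position, they must then affinely span $\R^p$. The Hessian in $\bbeta$ of the term $i_0$ of $\cH$ is their covariance matrix under positive weights, which is therefore positive definite.

By the lemma, any event concerning our population is at most $c\sqrt m$ times as likely as it would be for $n$ independent copies of $(t,\Delta,y,z)$. Chebyshev's inequality gives, for every square integrable $\varphi(t,\Delta,y,z)$,
\begin{equation}
\Prob\big(\text{a minimizer exists and }|\av{\varphi}-\E[\varphi]|>\delta\big)
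\le\frac{c\sqrt m\,\operatorname{Var}\varphi}{n\delta^2}=O(n^{-1/2}).
\label{eq:LLN}
\end{equation}
This law of large numbers is what allows us to pass from \eqref{eq:finite} to \eqref{eq:RS1} in Appendix \ref{app:theorem}.

\section{Consequences for de-biasing}
\label{sec:debias}

The de-biasing protocol of \cite{mmc} uses two further predictions, both of which follow from the theorem when $\zeta<\zeta_c$. The first is that the bias is multiplicative. By rotation invariance of $G$, the direction of $\hat b$ is uniform on the sphere. Hence, for $S>0$ and any deterministic vectors $\bm c$ with $\bm c\cdot\bA^{-1}\bm c$ bounded,
\[
\bm c\cdot\hat\bbeta-\kappa_\star\,\bm c\cdot\bbeta_0\to0\quad\text{in probability}.
\]
The second is the variance of the inferred risk factors, which serves to estimate $S$. Squaring $\xi=wy+vz-u^2g$ and using \eqref{eq:RS1} gives $\E[\xi^2]=w^2+v^2-2\zeta v^2+\zeta v^2$, so that
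\[
\frac1n\sum_{i=1}^n(\hat\bbeta\cdot\bx_i)^2\to w_\star^2+(1-\zeta)v_\star^2\quad\text{in probability}.
\]
The factor $\zeta-1$ printed in this identity in the arXiv version of \cite{mmc} should thus read $1-\zeta$.

\section{Conclusion}
\label{sec:conclusion}

The RS equations of the censored Cox model are its score equations, written in terms of the vector \eqref{eq:z}. For Gaussian covariates this vector obeys the Gaussian law of large numbers, and the equations hold for all $\zeta<\zeta_c$ with no assumption on the boundedness of the estimator or on their solvability. Since $\zeta_c\ge\E[\Delta]$, this range includes the simulations in \cite{mmc}, where $\E[\Delta]\approx0.6$ and $\zeta\le0.5$. The lemma does not require the loss to be a sum over subjects, so it may be useful for other likelihoods with profiled nuisance parameters. Non-Gaussian covariates and the critical case $\zeta=\zeta_c$ are not covered.

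\appendix

\section{Proof of the Gaussian bound}
\label{app:lemma}

On $\cE\cap\{\hat b=0\}$, the number $\hat w$ is the unique minimizer $w_0$ of the non-random function $w\mapsto L(wy)$, and $G^{\sf T}\nabla L(w_0y)=0$. This has probability zero, since $\nabla L\ne0$.

\subsection{An injective map}

Let $\Omega$ be the set of $q\in\R^n$ for which $(w,v)\mapsto L(wy+vq)$ has a minimizer $(w(q),v(q))$ with positive definite Hessian and $v(q)>0$. By the implicit function theorem, $\Omega$ is open and the minimizer is smooth in $q$. Denote the minimum by $f(q)$, and put
\[
g(q)=\nabla L(w(q)y+v(q)q),\qquad \nu(q)=\frac{g(q)}{|g(q)|},\qquad F(q)=q+\sqrt m\,\nu(q).
\]
Almost surely on $\cE$, the unit vector $\hat\theta=\hat b/|\hat b|$ satisfies $G\hat\theta\in\Omega$ and $z=F(G\hat\theta)$. Stationarity gives $\nu(q)\cdot y=\nu(q)\cdot q=0$ and $\nabla f=vg$. Therefore
\begin{equation}
|F(q)|^2=|q|^2+m,
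\label{eq:norm}
\end{equation}
and convexity of $L$ gives
\begin{equation}
f(q')-f(q)\ge v(q')\,g(q)\cdot q'\qquad(q,q'\in\Omega).
\label{eq:quasi}
\end{equation}

The map $F$ is injective. To see this, let $F(q)=F(q')$, with $f(q')\le f(q)$ say. Then $\nu(q)\cdot q'\le0$ by \eqref{eq:quasi}. Taking the inner product of $F(q)=F(q')$ with $\nu(q)$ gives $\nu(q)\cdot\nu(q')\ge1$. So $\nu(q)=\nu(q')$, and $q=q'$.

Let $P$ be the orthogonal projection onto $\nu^\perp$. The derivative of $\nu=\nabla f/|\nabla f|$ is $D\nu=P\nabla^2f/|\nabla f|$. The symmetric matrix $K=(D\nu)P$ is positive semidefinite, because by \eqref{eq:quasi} the point $q$ minimizes $f$ on $\Omega\cap\nu(q)^\perp$. Writing $\sigma_j(K)$ for the $j$th elementary symmetric function of its eigenvalues, and using $D\nu=PD\nu$, we find
\begin{equation}
\det DF=\det(\mathrm{Id}+\sqrt m\,K)=\sum_{j=0}^nm^{j/2}\sigma_j(K)\ge m^{(m-1)/2}\sigma_{m-1}(K).
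\label{eq:jacobian}
\end{equation}

\subsection{The law of the minimizer}

We next prove the Kac--Rice bound that we need. For unit vectors $\theta\in\R^m$ with $G\theta\in\Omega$, let $X(\theta)=G^{\sf T}\nu(G\theta)$. This vector field is tangent to the sphere, and is a positive multiple of the gradient of $\theta\mapsto f(G\theta)$. Let $J(\theta)$ be the absolute determinant of the compression of $G^{\sf T}D\nu(G\theta)G$ to $\theta^\perp$. On $\cE$, positive definiteness of the Hessian gives $c_1,c_2>0$ such that, for $\theta$ near $\hat\theta$,
\[
f(G\theta)-f(G\hat\theta)\ge c_1|v(G\theta)\theta-\hat b|^2\ge c_2|\theta-\hat\theta|^2.
\]
So $\hat\theta$ is a nondegenerate zero of $X$, with Jacobian $J(\hat\theta)$. Let $V_\eta$ be the volume of a ball of radius $\eta$ in $\R^{m-1}$. Near $\hat\theta$ the set $\{|X|<\eta\}$ then has area $(1+o(1))V_\eta/J(\hat\theta)$ as $\eta\to0$. For every continuous $\psi\ge0$ with compact support in $\Omega$, it follows that
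\begin{equation}
\one_{\cE}\,\psi(G\hat\theta)\le\liminf_{\eta\to0}\frac1{V_\eta}\int_{\mathbb S^{m-1}}\psi(G\theta)J(\theta)\one\{|X(\theta)|<\eta\}\,\rmd\theta.
\label{eq:count}
\end{equation}

We take expectations and use Fatou's lemma. By rotation invariance, the mean of the integrand may be computed with $\theta$ the first coordinate vector. Write $G=[q,G']$, with $q$ the first column. Given $q$, the vector $X=G'^{\sf T}\nu(q)$ is standard Gaussian in $\R^{m-1}$ and independent of $PG'$, and $G'=PG'+\nu X^{\sf T}$. Thus $J=|\det(G'^{\sf T}D\nu\,G')|$ is the modulus of a polynomial in $(PG',X)$, whose coefficients are bounded on the support of $\psi$. At $X=0$ it equals $\det(G'^{\sf T}KG')$. Diagonalizing $K$ and using the Cauchy--Binet formula gives
\[
\E[\det(G'^{\sf T}KG')\mid q]=(m-1)!\,\sigma_{m-1}(K),
\]
since a $k\times k$ standard Gaussian matrix has mean squared determinant $k!$. The density of $X$ at zero is $(2\pi)^{-(m-1)/2}$. By dominated convergence, \eqref{eq:count} therefore yields
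\begin{equation}
\E[\one_{\cE}\,\psi(G\hat\theta)]\le C_m\int_\Omega\psi\,\sigma_{m-1}(K)\,\rmd\gamma_n,
\label{eq:KR}
\end{equation}
where, by the duplication formula,
\[
C_m=\frac{2\pi^{m/2}}{\Gamma(m/2)}\,\frac{(m-1)!}{(2\pi)^{(m-1)/2}}=2^{(m+1)/2}\,\Gamma\Big(\frac{m+1}2\Big).
\]
As an inequality between Radon measures on $\Omega$, \eqref{eq:KR} extends to all Borel functions $\psi\ge0$.

\subsection{Change of variables}

Take $\psi=\one_B\circ F$ in \eqref{eq:KR}. By \eqref{eq:norm} and \eqref{eq:jacobian},
\[
\Prob(\cE,\ z\in B)\le\frac{C_m\rme^{m/2}}{m^{(m-1)/2}}\int_\Omega\one_B(F(q))\,\frac{\rme^{-|F(q)|^2/2}}{(2\pi)^{n/2}}\det DF(q)\,\rmd q.
\]
The integral is at most $\gamma_n(B)$ because $F$ is injective. By Stirling's formula the prefactor is asymptotic to $2\sqrt{\pi m}$. This proves the lemma. \qed

\section{Proof of the RS limit}
\label{app:theorem}

We assume $\zeta<\zeta_c$, except in the last subsection.

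\subsection{Reduction to deterministic sequences}

As we do not yet know that the estimator exists, we also consider the loss
\[
\cH_\varepsilon(h)=\cH(h)+\varepsilon\sum_{i\ne i_0}h_i^2.
\]
For $\varepsilon>0$ and large $n$ it is almost surely strongly convex in $\bbeta$, since $p<n$. Its gradient vanishes nowhere, by \eqref{eq:first}. The lemma and \eqref{eq:LLN} therefore apply, with $z$ formed from the minimizer and the gradient of $\cH_\varepsilon$. Write $R=(\hat w^2+\hat v^2)^{1/2}$. If $\cH$ has no minimizer in $\bbeta$, then $R\to\infty$ as $\varepsilon\downarrow0$, because a finite limit point would be one. So we can fix $\varepsilon_n>0$ such that, with probability at least $1-1/n$,
\begin{equation}
\hat\bbeta\text{ exists, or }R>n\text{ for }\varepsilon=\varepsilon_n.
\label{eq:dichotomy}
\end{equation}

Let $\varphi_1,\varphi_2,\dots$ list the functions $\rme^{k(|y|+|z|)}$, $k\in\mathbb N$, and the indicators of the sets
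\[
\{t\le s,\ \Delta=j,\ y\le r,\ z\le r'\},\qquad \{t<s,\ \Delta=j,\ y\le r,\ z\le r'\},
\]
where $j\in\{0,1\}$, $r$ and $r'$ are rational, and $s$ is rational, infinite or an atom of $t$. Let $k_n\to\infty$ so slowly that $k_n^2\sum_{k\le k_n}\operatorname{Var}\varphi_k\le n^{1/6}$. Define $\cG_n$ by requiring \eqref{eq:dichotomy}, the almost sure properties established above, and
\[
|\av{\varphi_k}-\E[\varphi_k]|\le1/k_n\qquad(k\le k_n)
\]
for each $\varepsilon\in\{0,\varepsilon_n\}$ at which a minimizer exists. By \eqref{eq:LLN}, $\Prob(\cG_n)=1-O(n^{-1/3})$.

We now fix an arbitrary sequence of data sets, one from each $\cG_n$. Limits proved for every such sequence are uniform on $\cG_n$. We will use two standard facts about monotone functions $a_n:[0,\infty)\to[-\infty,\infty]$. First, by Helly's theorem, they have a pointwise convergent subsequence. Second, if $a_n\to a$ pointwise, then
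\begin{equation}
\text{the empirical law of }(t,\Delta,y,z,a_n(t))\text{ tends weakly to the law of }(t,\Delta,y,z,a(t)),
\label{eq:weak}
\end{equation}
also after restricting $t$ to an interval. Indeed, as in the proof of the Glivenko--Cantelli theorem, the averages of the above indicators converge uniformly in $s$. If $\alpha$ is not an atom of $a(t)$, the sets $\{a_n\le\alpha\}$ are intervals whose indicators at $t$ tend almost surely to $\one\{a(t)\le\alpha\}$. So the joint distribution functions converge on a dense set.

\subsection{An inequality for the Breslow estimator}

Let $\Psi$ be convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\Psi(0)=0$. Summing over the jumps of $\Lambda_n$ gives
\[
\Psi(\Lambda_n(t_i))\le\sum_{j:\,\Delta_j=1,\ t_j\le t_i}\frac{\Psi'(\Lambda_n(t_j))}{n\cS_n(t_j)}.
\]
If we multiply by $\rme^{h_i}$ and average over $i$, the denominators $\cS_n(t_j)$ cancel. Writing $\Lambda_n$ for $\Lambda_n(t)$ inside averages, we obtain for every $h\in\R^n$
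\begin{equation}
\av{\rme^h\Psi(\Lambda_n)}\le\av{\Delta\Psi'(\Lambda_n)}.
\label{eq:Psi}
\end{equation}
Subjects with $\Lambda_n(t_i)=0$ have $\Delta_i=g_i=0$, and products containing these factors are read as zero.

\subsection{Bounds on the scalar order parameters}

We claim that $R$ stays bounded, both for $\varepsilon=\varepsilon_n$ and for $\varepsilon=0$, and that $\hat u$ stays bounded for $\varepsilon=0$. The first of these statements and \eqref{eq:dichotomy} imply that $\hat\bbeta$ exists for all large $n$.

Let $h$ be the optimal vector of risk factors, and let $g$ be the unpenalized gradient \eqref{eq:score}. For either value of $\varepsilon$, stationarity and the definition of $z$ give
\begin{equation}
\av{gh}\le0,\qquad \av{(\hat wy+\hat vz-h)^2}=\zeta_n\hat v^2.
\label{eq:both}
\end{equation}
Put $r_i=h_i+\log\Lambda_n(t_i)$, so that $g_i=\rme^{r_i}-\Delta_i$. With $\Psi(x)=x\log x$, inequality \eqref{eq:Psi} says that $\av{g\log\Lambda_n}\le\av{\Delta}$. Hence $\av{gr}\le1$. Since $\rho_\Delta(r)\le1+(\rme^r-\Delta)r$ for all $r$, we get
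\begin{equation}
\av{\rho_\Delta(r)}\le2.
\label{eq:rho}
\end{equation}

Suppose the claim is false. Then along a subsequence
\begin{equation}
\av{\one\{\rho_\Delta(r)>\delta R\}}\to0\qquad\text{for every }\delta>0.
\label{eq:small}
\end{equation}
If $R\to\infty$, this follows from \eqref{eq:rho}. Otherwise $\varepsilon=0$, $R$ is bounded and $\hat u\to\infty$. In that case \eqref{eq:finite} gives $\av{g^2}/R^2\to0$, and \eqref{eq:small} follows because $\rho_{\Delta_i}(r_i)\le2|g_i|$ whenever $|g_i|\le\frac12$.

Along a further subsequence, $(\hat w,\hat v)/R$ tends to a unit vector $(w,v)$, and the non-increasing functions $a_n=-R^{-1}\log\Lambda_n$ tend pointwise to a function $a$. As $\rho_\Delta$ is $1$-Lipschitz and positively homogeneous,
\[
\rho_{\Delta_i}\Big(\frac{\hat wy_i+\hat vz_i}{R}-a_n(t_i)\Big)\le\frac{|\hat wy_i+\hat vz_i-h_i|}{R}+\frac{\rho_{\Delta_i}(r_i)}{R}.
\]
Truncate the left-hand side and the last term at a level $M$, and take empirical $L^2$ norms. Letting $n\to\infty$ with the help of \eqref{eq:weak}, \eqref{eq:both} and \eqref{eq:small}, and then $M\to\infty$, we find
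\[
\E\big[\rho_\Delta(wy+vz-a(t))^2\big]\le\zeta v^2.
\]
If $v=0$, then $y$ is a function of $t$ on $\{\Delta=1\}$, although $(t,y)$ has a density there. If $v>0$, division by $v^2$ gives $\zeta_c\le\zeta$. Here it does not matter that $a$ may be unbounded or infinite: clipping it to $[-M,M]$ increases $\rho_\Delta(x-a)$ by at most $\max\{|x|-M,0\}$, which for $x=wy+vz$ tends to zero in $L^2$. Both cases are contradictory, and the claim is proved.

\subsection{Limit points solve the RS equations}

From here on $\varepsilon=0$. Put $\chi_i=\hat wy_i+\hat vz_i$. The averages $\av{\rme^{k|\chi|}}$ are bounded for every $k\in\mathbb N$. With $\Psi(x)=x^{k+1}$, inequality \eqref{eq:Psi} implies
\[
\av{\Lambda_n^k}\le\av{\Lambda_n^k\,(k+2-\Lambda_n\rme^h)}.
\]
Subject $i$ contributes positively on the right only if $\Lambda_n(t_i)\rme^{h_i}<k+2$. Then $h_i=\chi_i-\hat u^2g_i\ge\chi_i-(k+2)\hat u^2$, and so $\Lambda_n(t_i)\le(k+2)\rme^{(k+2)\hat u^2-\chi_i}$. Hence every empirical moment of $\Lambda_n(t)$ is bounded. The same follows for $\rme^h\le\rme^{\chi+\hat u^2}$, for $g=\Lambda_n(t)\rme^h-\Delta$, and for $h=\chi-\hat u^2g$.

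Every subsequence has a further subsequence along which $(\hat u,\hat v,\hat w)\to(u,v,w)$ and $\Lambda_n\to\Lambda$ pointwise. The limit $\Lambda$ is finite on $I$, because $\Lambda_n(s)\av{\one\{t\ge s\}}\le\av{\Lambda_n}$. The solution of \eqref{eq:xi} depends continuously on $(u,v,w,\Lambda(t),y,z)$, including at $u=0$. By \eqref{eq:finite} and \eqref{eq:weak}, the empirical law of $(t,\Delta,y,z,h,g)$ thus tends to the law of $(t,\Delta,y,z,\xi,g)$. The moment bounds provide uniform integrability, so \eqref{eq:finite} becomes \eqref{eq:RS1}, and $\cS_n\to\cS$ pointwise. For $s\in I$ we have $\cS(s)>0$, so $1/\cS_n$ is eventually bounded on $[0,s]$, uniformly in $n$. Applying \eqref{eq:weak} with $a_n=\cS_n$ turns \eqref{eq:breslow} into \eqref{eq:RS2}.

It remains to check that $u,v>0$. Equations \eqref{eq:RS2} and Fubini's theorem give $\E[g\one\{t\ge s\}]=\Lambda(s)\cS(s)$. This is positive when $s$ is a median of $t$ given $\Delta=1$, so $\E[g^2]>0$. The identity $z\cdot g=\sqrt m|g|$ has the limit $\E[zg]=(\zeta\E[g^2])^{1/2}>0$. If $v$ were zero, $g$ would be independent of $z$ and this expectation would vanish. So $v>0$, and then $u>0$ by \eqref{eq:RS1}. In particular, the RS equations have a solution.

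\subsection{Uniqueness of the RS solution}

Consider any two solutions with $u,v>0$, and mark the second by primes. By \eqref{eq:RS1}, $g$ and $\xi$ are square integrable, and $\nu=u^2g/v$ satisfies
\[
\xi=wy+v(z-\nu),\qquad \E[y\nu]=0,\qquad \E[z\nu]=\E[\nu^2]=\zeta.
\]
Hence $\E[\xi\nu]=0$ and $\E[\xi'\nu]=v'(\zeta-\E[\nu\nu'])=\frac12v'\,\E[(\nu-\nu')^2]$. Together with the same identities for the other solution, this gives
\begin{equation}
\E[(\xi-\xi')(g-g')]=-\tfrac12vv'(u^{-2}+u'^{-2})\,\E[(\nu-\nu')^2]\le0.
\label{eq:negative}
\end{equation}

On the other hand, let $N(\rmd s)=\Prob(t\in\rmd s,\Delta=1)$, and let $\omega_s=\one\{t\ge s\}\rme^{\xi}/\cS(s)$, which has mean one. Equations \eqref{eq:RS2} say that $g+\Delta=\int\omega_s\,N(\rmd s)$. By Fubini's theorem,
\begin{equation}
\E[(\xi-\xi')(g-g')]=\int\E\big[\one\{t\ge s\}(\log\omega_s-\log\omega_s')(\omega_s-\omega_s')\big]\,N(\rmd s)\ge0.
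\label{eq:positive}
\end{equation}
So both \eqref{eq:negative} and \eqref{eq:positive} vanish. The first gives $\nu=\nu'$. The second shows that, for some $s\in I$,
\[
\xi-\xi'=(w-w')y+(v-v')(z-\nu)
\]
is almost surely constant on $\{t\ge s\}$. For fixed $(t,\Delta,y)$, the quantity $z-\nu=(\xi-wy)/v$ is strictly increasing in $z$, by \eqref{eq:xi}. Therefore $v=v'$, and then $w=w'$ because $y$ has no atoms. It follows in turn that $\xi=\xi'$, $\Lambda=\Lambda'$, $g=g'$ and $u=u'$. This proves (a).

All limit points in the previous subsection therefore coincide, so the whole sequence converges. The function $\Lambda_\star$ is continuous on $I$, as $N$ has no atoms. The monotone functions $\Lambda_n$ thus converge to it uniformly on $[0,\tau]$ for each $\tau\in I$. This proves (b).

\subsection{The optimal value}

We have $\cH/n=\av{\Delta\log\cS_n(t)}-\av{\Delta h}$, and the second term converges. For the first we use \eqref{eq:weak} with $a_n=\cS_n$, and need only uniform integrability. From above, $\cS_n\le\av{\rme^h}$ is bounded. For the other side, let $\pi_i$ be the fraction of subjects with $t_j\ge t_i$. Then $\av{\pi^{-1/2}}\le2$, and $\av{\Delta\pi/\cS_n(t)}=\av{\Lambda_n}$ by \eqref{eq:breslow}. Since $x^{-1/3}\le\pi_i/x+\pi_i^{-1/2}$ for $x>0$, the averages $\av{\Delta\cS_n(t)^{-1/3}}$ are bounded, as required.

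The limit in (c) thus holds uniformly on $\cG_n$. For every data set, $-\log n\le n^{-1}\inf\cH\le0$, so the complement of $\cG_n$ contributes $O(n^{-1/3}\log n)$ to the mean error. This proves (c).

\subsection{Above the threshold}

Finally, let $\zeta>\zeta_c$. Choose $w$ and a bounded non-increasing $a$ such that $\varphi=\rho_\Delta(z+wy-a(t))^2$ has mean less than $\zeta$. Suppose that $\hat\bbeta$ exists. Define $d_i=a(t_i)$ if $\Delta_i=1$, and $d_i=\min\{a(t_i),z_i+wy_i\}$ otherwise. Then $d_j\le d_i$ whenever $\Delta_i=1$ and $t_j\ge t_i$. So $\cH$ is non-increasing in the direction $d$, that is, $g\cdot d\le0$. Since $g\cdot y=0$,
\[
\sqrt m\,|g|=g\cdot z\le g\cdot(z+wy-d)\le|g|\,(n\av{\varphi})^{1/2}.
\]
Thus existence of $\hat\bbeta$ forces $\av{\varphi}\ge\zeta_n$, which by \eqref{eq:LLN} has probability $O(n^{-1/2})$. This completes the proof of the theorem. \qed

\end{document}
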